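\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,float}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{but}{Borsuk--Ulam Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\title{The Limits of Criterion Screening in the Nonlinear Best-Worst Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The formula of Wu et al.\ for the optimal deviation of the nonlinear best-worst method divides the inconsistent criteria into two classes and keeps one criterion from each. Ratandhara and Kumar showed by examples that it can fail beyond the Saaty scale, and replaced it by a maximum over all pairs of criteria. We determine how large this failure can be and whether another preselection of criteria avoids it. Throughout, all comparisons lie between $1$ and the best-to-worst value $a>1$. For real-valued comparisons, we prove that the supremum of the ratio of the true value to that of Wu et al.\ is exactly $1+\gamma(a)$, where $\gamma(a)=(\sqrt a-1)^2/(2\sqrt a\,(a+2))$. The relative error is therefore below $6.28\%$ on every scale. We then prove that the best rule keeping $k$ criteria from each class, chosen without reference to the other class, has worst-case relative error of order $\gamma(a)/k^2$, uniformly in $a$ and $k$. The lower bound also holds when a class is summarized by $k$ continuous statistics. On the integer scale $1,\ldots,N$, one criterion per class suffices for exactness if and only if $N\le 9$, and the number required grows at least like $N^{1/6}$. Finally, we apply the bounds to consistency ratios and to aggregated group judgments.
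\end{abstract}

\section{Introduction}
Many procedures in Multi-Criteria Decision-Making begin by turning the pairwise judgments of a Decision-Maker (DM) into criteria weights. In the Best-Worst Method (BWM) of Rezaei \cite{rezaei15}, each criterion is compared only with the most and the least important one. The original model, called the nonlinear BWM, minimizes the largest absolute difference between a weight ratio and the corresponding judgment. Later models include a linear one \cite{rezaei16}, a multiplicative one \cite{brunelli} and one based on goal programming \cite{amiri}. The optimal value $\epsilon^*$ of the nonlinear model is the numerator of the Consistency Ratio (CR), for which Liang et al.\ \cite{liang} gave acceptance thresholds.

Wu et al.\ \cite{wu} gave a closed form for $\epsilon^*$. They separate the criteria whose two comparisons have too small a product from those for which the product is too large. They then keep the most inconsistent criterion of each class and solve the reduced problem. This is exact on the Saaty scale. Ratandhara and Kumar \cite{rk} found counterexamples on three other scales and for the aggregated judgments of two DMs, with errors between $0.4\%$ and $1.7\%$. They proved a formula that is valid on every scale, in which each criterion of one class is paired with each criterion of the other.

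Their work leaves three questions open.
\begin{enumerate}[(i)]
\item How far can the counterexamples be strengthened?
\item Can the maximum over all pairs be avoided by keeping different criteria, more criteria, or a few statistics of each class?
\item How many criteria must be kept on integer scales longer than the Saaty scale?
\end{enumerate}

In this work, we study these questions for comparisons in $[1,a]$, where $a>1$ is the best-to-worst value. For (i), we show that the supremum of the relative error over real-valued comparisons is
\begin{equation}\label{gamma}
\gamma(a)=\frac{(\sqrt a-1)^2}{2\sqrt a\,(a+2)}<0.0628.
\end{equation}
We also give sharp bounds for the absolute error and for the deviation of the weights that the formula delivers (Theorem \ref{sharp}). For (ii), the answer is negative for real-valued comparisons when the classes are treated separately. With $k$ retained criteria, or $k$ continuous statistics, the worst-case relative error exceeds $\gamma(a)/(4(k+1)^2)$, and an explicit rule matches this up to an absolute constant (Theorems \ref{lower} and \ref{rate}). For (iii), we show that $1,\ldots,9$ is the longest integer scale on which one criterion per class suffices. On $1,\ldots,N$ the required number lies between constant multiples of $N^{1/6}$ and $N^{1/2}$ (Theorem \ref{integer}).

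Several of our tools come from other fields. The rate $k^{-2}$, and the device of subdividing both the argument and the slope, are classical in the polygonal approximation of convex functions; see Rote \cite{rote}. Keeping a small subset that nearly preserves an envelope is the coreset idea of Agarwal et al.\ \cite{ahv}. The use of antipodal points against continuous summaries follows DeVore et al.\ \cite{dhm}. Related lower bounds for general linear programs in two variables were proved by Chan and Chen \cite{cc} and Assadi et al.\ \cite{akz}.

Section 2 recalls the model and the two formulas. Section 3 explains the three questions through an example. Section 4 contains the main results, their proofs and numerical examples. Section 5 gives consequences for the CR and for groups, and Section 6 concludes.

\section{Preliminaries}
This section fixes the notation and states the known results that we use.

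\subsection{Basic Concepts and Results}
There are $n$ criteria, with best criterion $b$ and worst criterion $w$. The remaining criteria form the set $D$. A Pairwise Comparison System (PCS) consists of the vectors $A_b=(a_{b1},\ldots,a_{bn})$ and $A_w=(a_{1w},\ldots,a_{nw})^T$. We write
\[
a=a_{bw},\quad r=\sqrt a,\quad x_i=a_{bi},\quad y_i=a_{iw},\quad S_i=x_i+y_i,\quad P_i=x_iy_i\qquad(i\in D),
\]
and call $(x_i,y_i)$ the \emph{pair} of criterion $i$. As in the consistency analysis of \cite{rk}, no comparison may exceed the best-to-worst value. Thus we assume throughout that
\begin{equation}\label{range}
a>1,\qquad 1\le x_i,y_i\le a\quad\text{for all } i\in D.
\end{equation}
Unless a scale is specified, the comparisons are arbitrary real numbers satisfying \eqref{range}. The two \emph{classes} are $D_1=\{i\in D:P_i<a\}$ and $D_2=\{j\in D:P_j>a\}$. The PCS is \emph{consistent} if both are empty.

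\begin{but}[\cite{matousek}]
A continuous map from the $k$-dimensional sphere to $\mathbb R^k$ takes the same value at some two antipodal points.
\end{but}

\subsection{Nonlinear BWM}
The number $\epsilon^*$ is the minimum, over positive weights with sum $1$, of the deviation
\[
\max\left\{\Big|\frac{w_b}{w_w}-a\Big|,\ \Big|\frac{w_b}{w_i}-x_i\Big|,\ \Big|\frac{w_i}{w_w}-y_i\Big| : i\in D\right\}.
\]
For $i\in D$ and $t>0$, put
\[
U_i(z)=(x_i+z)(y_i+z),\quad L_i(z)=(x_i-z)(y_i-z),\quad F_i(t)=\sqrt{t+d_i^2}-\frac{S_i}{2},
\]
where $d_i=|x_i-y_i|/2$. Then $F_i(t)$ is the unique $z>-\min\{x_i,y_i\}$ with $U_i(z)=t$. The function $F_i$ is strictly increasing, and $F_i'\le 1/2$ on $[1,\infty)$. Let $W(t)$ be the weight set with $w_b/w_w=t$ and $w_i/w_w=y_i+F_i(t)$. It satisfies $w_b/w_i=x_i+F_i(t)$, so its deviation is
\[
\Delta(t)=\max\{|t-a|,\ |F_i(t)|:i\in D\}\ge\epsilon^*.
\]

\subsection{Two Analytical Frameworks for the Nonlinear BWM}
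For $i\in D_1$, let $\epsilon_i$ be the positive root of $U_i(z)=a-z$. For $j\in D_2$, let $\epsilon_j$ be the smallest positive root of $L_j(z)=a+z$. Let $\epsilon_{i,j}=(P_j-P_i)/(S_i+S_j)$. Both $\epsilon_j$ and $\epsilon_{i,j}$ are smaller than $\min\{x_j,y_j\}$. The definitions give
\begin{gather}
a-P_i=\epsilon_i(S_i+1+\epsilon_i),\qquad P_j-a=\epsilon_j(S_j+1-\epsilon_j),\label{single}\\
L_j(z)-U_i(z)=(S_i+S_j)(\epsilon_{i,j}-z)\quad\text{for all } z,\label{pair}\\
F_i(a-\epsilon_i)=\epsilon_i,\quad -F_j(a+\epsilon_j)=\epsilon_j,\quad F_i(t)=-F_j(t)=\epsilon_{i,j}\ \text{ at } t=U_i(\epsilon_{i,j}).\label{Fval}
\end{gather}

\begin{theorem}[Ratandhara and Kumar {\cite[Section 4.1]{rk}}]\label{RK}
For an inconsistent PCS,
\begin{equation}\label{exact}
\epsilon^*=\max\big(\{\epsilon_i:i\in D_1\cup D_2\}\cup\{\epsilon_{i,j}:i\in D_1,\ j\in D_2\}\big).
\end{equation}
All optimal weight sets have the same ratio $t^*=w_b/w_w$. It equals $a-\epsilon_i$, $a+\epsilon_j$ or $U_i(\epsilon_{i,j})$ according as the maximum is attained by $\epsilon_i$ with $i\in D_1$, by $\epsilon_j$ with $j\in D_2$, or by $\epsilon_{i,j}$. Moreover, $\Delta(t^*)=\epsilon^*$.
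\end{theorem}

Choose $i_1\in D_1$ and $i_2\in D_2$ with the largest $\epsilon_i$ in their classes, breaking ties arbitrarily. Write $p=\epsilon_{i_1}$ and $q=\epsilon_{i_2}$, with the value $0$ for an empty class. The formula of Wu et al.\ \cite[Proposition 3]{wu}, in the form quoted in \cite{rk}, returns $p$ if $L_{i_2}(p)\le a-p$, returns $q$ if $U_{i_1}(q)\ge a+q$, and returns $\epsilon_{i_1,i_2}$ otherwise. By \eqref{pair}, the two conditions say $\epsilon_{i_1,i_2}\le p$ and $\epsilon_{i_1,i_2}\le q$. Also $\epsilon_{i_1,i_2}>\min\{p,q\}$, because $U_{i_1}<a<L_{i_2}$ at $\min\{p,q\}$. So the returned value is
\begin{equation}\label{wu}
\epsilon^W=\max\{p,\ q,\ \epsilon_{i_1,i_2}\},
\end{equation}
where the last term is omitted if a class is empty. This is the optimal value of the PCS reduced to $b,i_1,i_2,w$. Let $t^W$ be the optimal ratio of that reduced PCS. The secondary objective of Wu et al.\ delivers the weight set $W(t^W)$.

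\section{Research Gap}
The gap between \eqref{exact} and \eqref{wu} is already visible when the Saaty scale is extended by one point.

(i)\quad\textbf{The size of the error:}

\textbf{Example 1:} Let $A_b=(1,1,3,4,10)$ and $A_w=(10,1,9,6,1)^T$. Then $D_1=\{2\}$, $D_2=\{3,4\}$ and
\[
\epsilon_2=\tfrac{\sqrt{45}-3}{2}\approx1.8541,\quad \epsilon_3=\tfrac{13-\sqrt{101}}{2}\approx1.4751,\quad \epsilon_4=\tfrac{11-\sqrt{65}}{2}\approx1.4689,
\]
while $\epsilon_{2,3}=13/7$ and $\epsilon_{2,4}=23/12$. Hence $\epsilon^W=13/7$ and $\epsilon^*=23/12$. The error is $3.2\%$, almost twice the largest one in \cite{rk}. To our knowledge, no bound on this error is available.

(ii)\quad\textbf{Other ways of selecting criteria:}

In Example 1, keeping criterion $4$ in place of criterion $3$ would have given the correct value. This suggests looking for a better selection, which we formalize as follows.

\begin{definition}
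A \emph{$k$-screening rule} retains at least one and at most $k$ criteria from each nonempty class. The choice in a class may depend in any way on $a$ and on the pairs in that class, but not on the other class. The \emph{estimate} $\hat\epsilon$ is the optimal value of the PCS formed by $b$, $w$ and the retained criteria. The \emph{relative error} is $\epsilon^*/\hat\epsilon-1$, and the rule is \emph{exact} on a PCS if $\hat\epsilon=\epsilon^*$.
\end{definition}

Formula \eqref{wu} comes from a $1$-screening rule. Let $R_k(a)$ be the infimum, over all $k$-screening rules, of the supremum of the relative error over inconsistent PCSs with $a_{bw}=a$ and any number of criteria. The problem is to find the size of $R_k(a)$.

(iii)\quad\textbf{Longer integer scales:}

A finite scale admits only finitely many pairs, so some screening rule is exact on it. For $N\ge2$, let $k(N)$ be the least $k$ such that some $k$-screening rule is exact on all PCSs with comparisons in $\{1,\ldots,N\}$. The result of Wu et al.\ gives $k(9)=1$. It leaves open whether $k(N)$ is bounded.

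\section{The Limits of Screening in the Nonlinear BWM}
We first find the worst case of formula \eqref{wu}. We then treat arbitrary screening rules, and finally integer scales. All PCSs in this section are inconsistent.

\subsection{The Worst Case of the Two-Criterion Formula}

\begin{proposition}\label{basic}
The following statements hold.
\begin{enumerate}
\item $a-p\ge(1+p)^2$ and $a-p\ge 4a/5$.
\item The optimal ratio of the PCS, and that of every inconsistent PCS obtained by deleting criteria of $D$, lies in $[a-p,a+q]$.
\item $F_i(a-p)\le p$ for $i\in D_1$, and $-F_j(a+q)\le q$ for $j\in D_2$.
\item For $t\ge1$, $\Delta(t)$ is the largest of the numbers $|t-a|$, $F_i(t)$ with $i\in D_1$, and $-F_j(t)$ with $j\in D_2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Statement 1 is trivial if $p=0$. Otherwise $a-p=U_{i_1}(p)\ge(1+p)^2$, and so $a\ge 1+3p+p^2\ge5p$.

Statement 2 is immediate in the first two cases of Theorem \ref{RK}. In the third, $F_i(t^*)=\epsilon^*\ge\epsilon_i$ and $-F_j(t^*)=\epsilon^*\ge\epsilon_j$, so \eqref{Fval} gives $a-\epsilon_i\le t^*\le a+\epsilon_j$. Deleting criteria does not increase $p$ or $q$.

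Statement 3 follows from \eqref{Fval} and monotonicity.

For statement 4, note that $|F_i(t)-F_i(a)|\le|t-a|/2$. If $i\notin D_2$, then $F_i(a)\ge0$, and hence $-F_i(t)\le|t-a|$. If $i\notin D_1$, then $F_i(a)\le0$, and hence $F_i(t)\le|t-a|$.
\end{proof}

In the next two propositions both classes are nonempty, and we put
\[
\alpha=\sqrt{a-p},\quad \beta=\sqrt{a+q},\quad u=\epsilon^W-p,\quad v=\epsilon^W-q,\quad g=\frac{\beta-\alpha-u-v}{2}.
\]
Here $u,v\ge0$, $u+v\ge|p-q|$ and $\alpha\ge1+p$. The number $g$ depends only on the two retained criteria, yet it controls the effect of all the discarded ones.

\begin{proposition}\label{control}
We have $\epsilon^*\le\epsilon^W+\max\{g,0\}$ and $\Delta(t^W)\le\epsilon^W+2\max\{g,0\}$.
\end{proposition}
\begin{proof}
Each function $F_i(t)-\sqrt t$ is non-increasing. So, by statement 3 of Proposition \ref{basic}, for $t\in[a-p,a+q]$, $i\in D_1$ and $j\in D_2$,
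\[
F_i(t)\le h_1(t):=p+\sqrt t-\alpha,\qquad -F_j(t)\le h_2(t):=q+\beta-\sqrt t.
\]
The sum $h_1+h_2$ is constant and equals $2\epsilon^W+2g$.

If $\epsilon^*>\epsilon^W$, then $\epsilon^*=\epsilon_{i,j}$ for some $i,j$. Therefore $2\epsilon^*=F_i(t^*)-F_j(t^*)\le2\epsilon^W+2g$, which proves the first inequality.

If $\epsilon^W=p$, then $t^W=a-p$, so $h_1(t^W)=\epsilon^W$ and $h_2(t^W)=\epsilon^W+2g$. The case $\epsilon^W=q$ is symmetric. Otherwise $F_{i_1}(t^W)=-F_{i_2}(t^W)=\epsilon^W$. Then both $h_1(t^W)$ and $h_2(t^W)$ are at least $\epsilon^W$, so both are at most $\epsilon^W+2g$. In every case $|t^W-a|\le\epsilon^W$, and statement 4 of Proposition \ref{basic} gives the second inequality.
\end{proof}

\begin{proposition}\label{key}
We have $g<1/2$ and $g<\gamma(a)\,\epsilon^W$.
\end{proposition}
\begin{proof}
Let $\sigma=\alpha+\beta$. Then $\sigma>2(1+p)$ and $p+q=\sigma(\beta-\alpha)$. Hence
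\[
2g\le\frac{2p+|p-q|}{\sigma}-|p-q|\le\frac{2p}{\sigma}<1.
\]
For the second inequality we may assume $g>0$. Put $\xi=r-\alpha$ and $\eta=\beta-r$. Then $p=\xi(2r-\xi)$, $q=\eta(2r+\eta)$ and $0<\xi,\eta<r$.

\textbf{Step 1:} We show that
\begin{equation}\label{step1}
r\xi\le(r+2)\eta.
\end{equation}
This is clear if $\xi\le\eta$, so let $\xi>\eta$. Since $g>0$, we have $p-q\le u+v<\xi+\eta$. This gives
\[
\xi(2r-1-\xi)<\eta(2r+1+\eta)<\eta(2r+1+\xi).
\]
From $r-\xi=\alpha\ge1+p\ge1+r\xi$ we get $(r+1)\xi\le r-1$, which is equivalent to
\[
r(2r+1+\xi)\le(r+2)(2r-1-\xi).
\]
The last two displays imply \eqref{step1}.

\textbf{Step 2:} Let $\delta_1=S_{i_1}+2p-2\alpha$ and $\delta_2=S_{i_2}-2q-2\beta$. We show that
\begin{equation}\label{step2}
\delta_1,\ \delta_2\le(\alpha-1)^2.
\end{equation}
The numbers $x_{i_1}+p$ and $y_{i_1}+p$ are at least $1$ and have product $\alpha^2$. So their sum is at most $1+\alpha^2$, which is the bound for $\delta_1$.

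Let $X\ge Y>0$ be the numbers $x_{i_2}-q$ and $y_{i_2}-q$. Then $XY=\beta^2$, $\delta_2=(\sqrt X-\sqrt Y)^2$ and $X\le a-q\le(r-\eta)^2$. Using \eqref{step1} in the last inequality, we obtain
\[
0\le\sqrt X-\sqrt Y=\sqrt X-\frac{\beta}{\sqrt X}\le r-\eta-\frac{r+\eta}{r-\eta}\le r-1-\frac{(r+2)\eta}{r}\le\alpha-1.
\]

\textbf{Step 3:} Expanding the products gives
\[
U_{i_1}(\epsilon^W)=(\alpha+u)^2+\delta_1u,\qquad L_{i_2}(\epsilon^W)=(\beta-v)^2-\delta_2v.
\]
By \eqref{pair}, $L_{i_2}(\epsilon^W)\le U_{i_1}(\epsilon^W)$. Together with \eqref{step2}, this yields
\[
(\alpha-1)^2(u+v)\ge(\beta-v)^2-(\alpha+u)^2=4g(\alpha+u+g)>4\alpha g.
\]
Also $2\epsilon^W=p+q+u+v=2\sigma g+(\sigma+1)(u+v)$. Therefore
\begin{equation}\label{step3}
1+\frac{\epsilon^W}{g}>(\sigma+1)\,\psi(\alpha),\qquad\text{where }\ \psi(z)=1+\frac{2z}{(z-1)^2}=\frac{z^2+1}{(z-1)^2}.
\end{equation}

\textbf{Step 4:} For $1<z\le r$,
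\[
-(\log\psi)'(z)=\frac{2(z+1)}{(z-1)(z^2+1)}\ge\frac2{z^2}\ge\frac{2}{r^2}.
\]
Hence $\psi(\alpha)\ge(1+2\xi/r^2)\,\psi(r)$. By \eqref{step1}, $2r-\sigma=\xi-\eta\le2\xi/(r+2)$. Since $\sigma+1>r$, it follows that
\[
(\sigma+1)\Big(1+\frac{2\xi}{r^2}\Big)\ge\sigma+1+\frac{2\xi}{r}\ge2r+1.
\]
Thus \eqref{step3} gives $1+\epsilon^W/g>(2r+1)\psi(r)=1+1/\gamma(a)$, as required.
\end{proof}

\begin{theorem}\label{sharp}
Every inconsistent PCS satisfying \eqref{range} has the following properties.
\begin{enumerate}
\item $\epsilon^W\le\epsilon^*<(1+\gamma(a))\,\epsilon^W$.
\item The weight set delivered by the formula has deviation $\Delta(t^W)<(1+2\gamma(a))\,\epsilon^W$.
\item $\epsilon^*-\epsilon^W<1/2$.
\end{enumerate}
For real-valued comparisons these bounds are sharp, already with six criteria. The factors in statements 1 and 2 cannot be lowered for any $a>1$, and $1/2$ cannot be replaced by a smaller constant independent of $a$.
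\end{theorem}
\begin{proof}
If a class is empty, then $\epsilon^W=\epsilon^*=\Delta(t^W)$. Otherwise the bounds follow from Propositions \ref{control} and \ref{key}.

For sharpness, take parameters $0<p'<p$ and $0<q'<q$, and let $D=\{i_1,i_2,i,j\}$ with
\begin{equation}\label{family}
\begin{aligned}
(x_{i_1},y_{i_1})&=\Big(1,\ \frac{a-p}{1+p}-p\Big), &\qquad x_i=y_i&=\sqrt{a-p'}-p',\\
(x_{i_2},y_{i_2})&=\Big(a,\ \frac{a+q}{a-q}+q\Big), & x_j=y_j&=\sqrt{a+q'}+q'.
\end{aligned}
\end{equation}
In both limits below, \eqref{range} eventually holds. Then $\epsilon_{i_1}=p$, $\epsilon_{i_2}=q$, $\epsilon_i=p'$ and $\epsilon_j=q'$, so the formula retains $i_1$ and $i_2$ without ties.

First fix $a$. Take $q=ap/(a+2)$, $p'=(1-p)p$ and $q'=(1-p)q$, and let $p\to0$. Then $S_{i_1},S_{i_2}\to a+1$ and $S_i,S_j\to2r$. By \eqref{single},
\begin{align*}
\epsilon_{i_1,i_2}&=\frac{(p+q)(a+2)}{2(a+1)}+o(p)=p+o(p),\\
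\epsilon_{i,j}&=\frac{(p+q)(2r+1)}{4r}+o(p)=(1+\gamma(a))\,p+o(p).
\end{align*}
So $\epsilon^W=p+o(p)$ and statement 1 is sharp. Since $q<p$, we have $t^W=U_{i_1}(\epsilon^W)=a-p+o(p)$. Hence
\[
\Delta(t^W)\ge-F_j(t^W)=q+\frac{p+q}{2r}+o(p)=(1+2\gamma(a))\,p+o(p),
\]
and statement 2 is sharp.

Next take $p=q=r-2$ and $p'=q'=p-1/r$, and let $a\to\infty$. Note that $(1+p)^2\le a-p$. Applying \eqref{pair} at $z=p$ and at $z=p'$ gives
\[
\epsilon^W=p+\frac{2p}{S_{i_1}+S_{i_2}}=p+o(1),\qquad
\epsilon_{i,j}=p'+\frac{p'}{\sqrt{a-p'}+\sqrt{a+p'}}=p+\frac12+o(1).
\]
So statement 3 is sharp.
\end{proof}

For $r>1$, the derivative of $\gamma(r^2)$ has the sign of $2+2r+3r^2-r^3$. This cubic has the single positive root $r\approx3.6891$. So $\gamma$ is largest at $a\approx13.61$, where its value is approximately $0.06279$. This proves the inequality in \eqref{gamma}.

\subsection{Arbitrary Screening Rules}
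This subsection has two parts: a lower bound for every rule, and a rule that attains it up to an absolute constant.

\subsubsection{The Lower Bound}
We prove the bound in a setting more generous than screening. Only one class is compressed, and the estimate may be computed from the compressed data in any way.

\begin{theorem}\label{lower}
Let $a>1$ and $k\ge1$. Consider the real-valued PCSs satisfying \eqref{range} with $a_{bw}=a$, $n=k+4$, $|D_1|=k+1$ and $|D_2|=1$. Let $\Sigma$ be a function of the list of pairs of $D_1$ such that either
\begin{enumerate}[(a)]
\item $\Sigma$ returns a nonempty set of at most $k$ of the listed pairs, or
\item $\Sigma$ is continuous and takes values in $\mathbb R^k$.
\end{enumerate}
Let $\hat\epsilon$ be any function of the value of $\Sigma$ and the pair of $D_2$. If $\hat\epsilon\le\epsilon^*\le(1+\rho)\hat\epsilon$ for all these PCSs, then
\[
\rho>\frac{\gamma(a)}{4(k+1)^2}.
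\]
\end{theorem}
\begin{proof}
We construct criteria whose pair terms are, to first order, tangents of a parabola. Put
\[
K=k+1,\quad c=\frac1{(r+1)^2},\quad \kappa=\frac1{4r}-c=\frac{(r-1)^2}{4r(r+1)^2},\quad \Phi(z)=1+2cz+\kappa z^2,\quad G=\frac{\kappa}{K^2}.
\]
For $h=1,\ldots,K$, let $z_h=h/K$ and define $S_h$ by $1/(S_h+2r)=c+\kappa z_h$. The $S_h$ are distinct, and $2r\le S_h<a+1$. For $\theta\in[0,1]^K$, put
\[
M_h=(S_h+2r)(1-\kappa z_h^2-\theta_hG)-(2r-1),\qquad B_h=2r-1+2z_h.
\]
Since $0<\kappa<1/4$, the factor $1-\kappa z_h^2-\theta_hG$ lies in $(1/2,1)$. Hence $0<M_h<S_h+1$. Also $0<B_h\le2r+1$.

Let $\zeta>0$ be small. Criterion $h$ has the pair $x_h\le y_h$ with sum $S_h$ and product $a-\zeta M_h$. These numbers are real because $S_h\ge2r$. They lie in $(1,a)$ at $\zeta=0$ because $S_h<a+1$, and hence also for small $\zeta$. They depend continuously on $\theta$, and $h\in D_1$. For $l=1,\ldots,K$, let $j_l$ be the criterion with both comparisons equal to $\sqrt{a+\zeta B_l}$. It belongs to $D_2$.

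As $\zeta\to0$, uniformly in $\theta$, equation \eqref{single} gives $\epsilon_h,\epsilon_{j_l}\le\zeta+o(\zeta)$, and
\[
\frac{\epsilon_{h,j_l}}{\zeta}=\frac{M_h+B_l}{S_h+2r}+o(1)=\Phi(z_l)-\kappa(z_l-z_h)^2-\theta_hG+o(1).
\]
Note that $\Phi(z_l)-G\ge1$, and that $\kappa(z_l-z_h)^2\ge G$ for $h\ne l$. Now let $D_2=\{j_l\}$, and let $D_1$ consist of some of the criteria $1,\ldots,K$, with repetitions allowed. By \eqref{exact},
\begin{equation}\label{dichotomy}
\begin{aligned}
\epsilon^*/\zeta&=\Phi(z_l)+o(1) &&\text{if criterion $l$ is present and }\theta_l=0,\\
\epsilon^*/\zeta&\le\Phi(z_l)-G+o(1) &&\text{if criterion $l$ is absent or }\theta_l=1.
\end{aligned}
\end{equation}
We have
\[
\frac{\kappa}{\Phi(1)}=\frac{(r-1)^2}{4r^3+9r^2+10r+1}\ge\frac{(r-1)^2}{8r(r^2+2)}=\frac{\gamma(a)}4,
\]
because the second denominator exceeds the first by $(r-1)^2(4r-1)$. Therefore
\[
\frac{\Phi(z_l)}{\Phi(z_l)-G}>1+\frac{G}{\Phi(1)}\ge1+\frac{\gamma(a)}{4K^2}.
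\]
Fix $\zeta$ so small that, for every $l$, each value of $\epsilon^*$ in the first line of \eqref{dichotomy} exceeds each value in the second line by a factor greater than $1+\gamma(a)/(4K^2)$. Two PCSs with the same estimate have optimal values within a factor $1+\rho$. So it suffices to find, for some $l$, one list from each line with the same value of $\Sigma$.

In case (a), take $\theta=0$. Turn each of the $2^K-1$ nonempty subsets of the $K$ pairs into a list of length $K$ by repeating a pair. On these lists $\Sigma$ takes at most $2^K-2$ values. So two different subsets give the same value, and we take $l$ in exactly one of them.

In case (b), list all $K$ criteria and regard $\Sigma$ as a continuous function of $\theta$. The boundary of $[0,1]^K$ is a $k$-dimensional sphere with antipodal map $\theta\mapsto(1,\ldots,1)-\theta$. By the Borsuk--Ulam Theorem, $\Sigma$ agrees at two antipodal points. For some $l$, the $l$th coordinate is $0$ at one of them and $1$ at the other. This completes the proof.
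\end{proof}

In particular, an exact formula for $n\ge5$ criteria and real-valued comparisons cannot depend on $D_1$ only through $n-4$ continuous statistics of that class.

\subsubsection{A Rule of Optimal Order}
The following is a form of the standard subdivision argument for convex functions (compare \cite{rote}).

\begin{proposition}\label{envelope}
Let $f_1,\ldots,f_m$ be differentiable on $I=[t_0,t_1]$, where $t_0<t_1$. Let $\lambda_1,\ldots,\lambda_m$ lie in an interval of length $\Lambda>0$, and suppose that $0\le f_i'-f_j'\le\lambda_i-\lambda_j$ on $I$ whenever $\lambda_i\ge\lambda_j$. Then, for each $k\ge1$, there are at most $k$ of these functions whose maximum is within $\Lambda(t_1-t_0)/k^2$ of $\max_if_i$ throughout $I$.
\end{proposition}
\begin{proof}
Among the indices maximizing $f_i(t)$, let $i(t)$ be one with the largest $\lambda_i$, and write $\lambda(t)=\lambda_{i(t)}$. If $t<t'$ and $\lambda(t)>\lambda(t')$, then $f_{i(t)}-f_{i(t')}$ is non-decreasing. So $i(t)$ is also a maximizer at $t'$, contrary to the choice of $i(t')$. Thus both summands of
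\[
\phi(t)=\frac{t-t_0}{t_1-t_0}+\frac{\lambda(t)-\min_i\lambda_i}{\Lambda}\in[0,2]
\]
are non-decreasing. Divide $[0,2]$ into $k$ equal parts. For each part that meets the range of $\phi$, choose $t'$ with $\phi(t')$ in that part and retain $f_{i(t')}$. Every $t\in I$ then has a chosen $t'$ with
\[
\frac{|t-t'|}{t_1-t_0}+\frac{|\lambda(t)-\lambda(t')|}{\Lambda}\le\frac2k.
\]
The function $f_{i(t)}-f_{i(t')}$ is non-positive at $t'$. So its value at $t$ is at most $|\lambda(t)-\lambda(t')|\,|t-t'|$. By the inequality of arithmetic and geometric means, this is at most $\Lambda(t_1-t_0)/k^2$.
\end{proof}

\begin{theorem}\label{rate}
For all $a>1$ and $k\ge1$,
\[
\frac{\gamma(a)}{4(k+1)^2}\le R_k(a)\le\frac{9\,\gamma(a)}{k^2}.
\]
\end{theorem}
\begin{proof}
The lower bound follows from case (a) of Theorem \ref{lower}. For $k\le2$, the upper bound follows from Theorem \ref{sharp}. Let $k\ge3$.

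If $d_i\le d_j$, then $F_i'-F_j'$ is non-negative and non-increasing. So, on subintervals of $[4a/5,\infty)$, Proposition \ref{envelope} applies to the functions $F_i$ with $\lambda_i=F_i'(4a/5)$. It also applies to the functions $-F_j$ with $\lambda_j=-F_j'(4a/5)$. Since $d_i\le(a-1)/2$, in both cases we may take
\[
\Lambda=\frac14\int_0^{(a-1)^2/4}\Big(\frac{4a}5+\tau\Big)^{-3/2}d\tau
\le\Big(\frac54\Big)^{3/2}\Big(\frac1{2r}-\frac1{a+1}\Big)
=\Big(\frac54\Big)^{3/2}\frac{a+2}{a+1}\,\gamma(a)\le2.1\,\gamma(a).
\]
The rule retains the criteria given by Proposition \ref{envelope} for the families
\begin{align*}
&\{F_i:i\in D_1\}&&\text{on } I_1=[a-p,\ a+3p],\\
&\{-F_j:j\in D_2\}&&\text{on } I_2=[\max\{1,\,4a/5,\,a-3q\},\ a+q].
\end{align*}
Each choice uses only its own class. Both intervals have length at most $4\epsilon^*$.

Let $\hat t$ be the optimal ratio of the retained PCS. By Proposition \ref{basic}, $\max\{1,4a/5\}\le a-p\le\hat t\le a+q$. Let $i\in D_1$. If $\hat t\in I_1$, then $F_i(\hat t)\le\hat\epsilon+4\Lambda\epsilon^*/k^2$. Otherwise $\hat t>a+3p$, and
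\[
F_i(\hat t)\le p+\tfrac12(\hat t-a+p)\le\hat t-a\le\hat\epsilon.
\]
Similarly, let $j\in D_2$. If $\hat t\in I_2$, then $-F_j(\hat t)\le\hat\epsilon+4\Lambda\epsilon^*/k^2$. Otherwise $\hat t<a-3q$, and
\[
-F_j(\hat t)\le q+\tfrac12(a+q-\hat t)\le a-\hat t\le\hat\epsilon.
\]
Statement 4 of Proposition \ref{basic} now gives $\epsilon^*\le\Delta(\hat t)\le\hat\epsilon+8.4\,\gamma(a)\epsilon^*/k^2$. For $k\ge3$ we have $8.4\,\gamma(a)/k^2<0.06$. So the relative error is at most $(8.4/0.94)\,\gamma(a)/k^2<9\gamma(a)/k^2$.
\end{proof}

These bounds measure how much information one class must pass to the other. They are not bounds on running time. Indeed, $\max\epsilon_{i,j}$ is the least $z$ for which some $\tau$ satisfies $P_j-zS_j\le\tau\le P_i+zS_i$ for all $i\in D_1$ and $j\in D_2$. With access to both classes, this linear program can be solved in $O(n)$ operations \cite{megiddo}.

\subsection{Integer Scales}
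The PCSs in Theorem \ref{lower} are nearly consistent and are not integral, so integer scales need a different construction. The first statement below is the Saaty-scale result of Wu et al.\ \cite{wu}. We include a short proof so that both sides of the threshold can be checked here.

\begin{theorem}\label{integer}
For integer comparisons satisfying \eqref{range}, the following statements hold.
\begin{enumerate}
\item If $a\le9$, then $\epsilon^W=\epsilon^*$.
\item $k(N)=1$ if and only if $N\le9$.
\item For all $N\ge2$, $\ (N/5184)^{1/6}-2<k(N)\le2\sqrt N+2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the following observation twice. If $\epsilon^*>\max\{p,q\}$, then $\epsilon^*=\epsilon_{i,j}$ for some $i\in D_1$ and $j\in D_2$. Proposition \ref{basic} and $t^*=U_i(\epsilon^*)\ge(1+\epsilon^*)^2$ then give
\begin{equation}\label{small}
|t^*-a|<\epsilon^*<\sqrt a.
\end{equation}

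\emph{Statement 1.} Suppose that $a\le9$ and $\epsilon^*=\epsilon_{i,j}>\epsilon^W$. Both $F_{i_1}(t^*)$ and $-F_{i_2}(t^*)$ are at most $\epsilon^*$. They are not both equal to $\epsilon^*$, since \eqref{pair} would then give $\epsilon_{i_1,i_2}=\epsilon^*$. So there are two possibilities.
\begin{enumerate}[(i)]
\item $F_{i_1}(t^*)<F_i(t^*)$. As $F_{i_1}(a-p)=p\ge F_i(a-p)$, the two functions take a common value $z\in[p,\epsilon^*)$ at some $t\in[a-p,t^*)$. From $\epsilon^*-z\le t^*-t$ and \eqref{small}, we get $t<a+z$.
\item $F_{i_2}(t^*)>F_j(t^*)$. As $F_{i_2}(a+q)=-q\le F_j(a+q)$, the two functions take a common value $z\in(-\epsilon^*,-q]$ at some $t\in(t^*,a+q]$. From $\epsilon^*+z\le t-t^*$ and \eqref{small}, we get $t>a+z$.
\end{enumerate}
In both cases $t\le9+|z|<12$. Write the comparisons of the two criteria as $x\le y$ and $x'\le y'$. These pairs are different, and $(x+z)(y+z)=(x'+z)(y'+z)=t$ with positive factors. So we may assume $x<x'$.

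Put $X=x+z$. Then $X>1$. In case (i) this holds because $z>0$, and in case (ii) because $X(y+z)=t>a+z\ge y+z$. Define the integers $\mu=x'-x$, $\nu=y'-x$ and $\omega=y-x-\mu-\nu$. The equality of the two products gives
\[
X\omega=\mu\nu,\qquad t=(X+\mu)(X+\nu).
\]
Here $1\le\mu\le\nu$, $1\le\omega<\mu\nu$ and $\mu+\nu+\omega\le8$. In particular $\nu\ge2$. So $t<12$ forces $X<2$, and also forces $\mu=1$ or $\mu=\nu=2$. The remaining triples $(\mu,\nu,\omega)$ are $(1,3,2)$, $(1,4,3)$ and $(2,2,3)$, with $t=45/4$, $112/9$ and $100/9$ respectively. Each has $t>11$ and $y-x\ge6$. But then $x\le3$, so $|z|=|X-x|<2$ and $t\le9+|z|<11$. This is a contradiction.

\emph{Statement 2.} It remains to treat $N\ge10$. Take $a=10$, and let $D_2$ have the pairs $(3,9)$ and $(4,6)$. By Example 1, an exact rule must retain $(3,9)$ when $D_1$ is empty. It must retain $(4,6)$ when $D_1$ has the single pair $(1,1)$. Its choice cannot depend on $D_1$, so $k(N)\ge2$.

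\emph{Statement 3, lower bound.} It suffices to show that $k(N)\ge K-1$ whenever $K\ge3$ is an integer and $N\ge5184K^6$. Put
\[
r=72K^3,\qquad a=r^2,\qquad z=64K^3,\qquad \lambda=32K^2.
\]
For $h=2,\ldots,K$, let $Y_h=\lfloor a/h\rfloor-\lambda$ and $m_h=\lfloor\sqrt{2\lambda h}\rfloor$. Define criteria $i_h$ and $j_h$ by the pairs
\[
i_h:\ (r-z-m_h,\ r-z+m_h),\qquad j_h:\ (z+h,\ z+Y_h).
\]
We have $m_h<8K^3=r-z$ and $a/(2K)\le Y_h\le a/2$. So all comparisons are integers in $[1,a]$, the product for $i_h$ is less than $a$, and the product for $j_h$ is greater than $a$.

Fix $l\in\{2,\ldots,K\}$, and take $D_1=\{i_l\}$ and $D_2=\{j_2,\ldots,j_K\}$. We claim that $\epsilon_{i_l,j_l}$ is strictly larger than every other term of \eqref{exact}.

Since $U_{i_l}(z)=a-m_l^2\ge a-z$ and $L_{j_h}(z)=hY_h<a$, the terms $\epsilon_{i_l}$ and $\epsilon_{j_h}$ are at most $z$. Write $hY_h=a-\lambda h-e_h$ with $0\le e_h<h$, and let $f(h)=hm_l^2-\lambda h^2$. By \eqref{pair},
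\begin{equation}\label{intpair}
\epsilon_{i_l,j_h}-z=\frac{f(h)-he_h}{h(2r+h+Y_h)},\qquad\text{where }\ a\le h(2r+h+Y_h)\le a+2rK.
\end{equation}
The number $s=2\lambda l-m_l^2$ satisfies $0\le s\le16K^{3/2}\le\lambda/3$. So, for every integer $h\ne l$,
\[
f(l)-f(h)=\lambda(l-h)^2-s(l-h)\ge 2\lambda/3.
\]
Taking $h=0$ gives $f(l)\ge2\lambda/3$. Also $f(l)\le\lambda K^2$. By \eqref{intpair}, every term $\epsilon$ of \eqref{exact} other than $\epsilon_{i_l,j_l}$ therefore satisfies $a(\epsilon-z)\le f(l)-2\lambda/3$. On the other hand,
\[
a(\epsilon_{i_l,j_l}-z)\ge(f(l)-K^2)\Big(1-\frac{2K}{r}\Big)\ge f(l)-\frac\lambda{32}-\frac\lambda{36}.
\]
This proves the claim. Hence an exact rule must retain $j_l$. The class $D_2$ is the same for every $l$, so all its $K-1$ criteria must be retained.

\emph{Statement 3, upper bound.} Retain $i_1$ and $i_2$. For each positive integer $h\le2\sqrt a+1$, consider also the criteria whose smaller comparison is $h$. Among those in $D_1$, retain one whose other comparison is smallest. Among those in $D_2$, retain one whose other comparison is largest. This keeps at most $2\sqrt N+2$ criteria per class.

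The rule is exact if $\epsilon^*=\max\{p,q\}$. Otherwise $\epsilon^*=\epsilon_{i,j}$ and \eqref{small} holds. Then $\min\{x_i,y_i\}<\sqrt a$ and $\min\{x_j,y_j\}\le\epsilon^*+\sqrt{t^*}<2\sqrt a+1$. So there are retained criteria $i'\in D_1$ and $j'\in D_2$ with
\[
U_{i'}(\epsilon^*)\le U_i(\epsilon^*)=L_j(\epsilon^*)\le L_{j'}(\epsilon^*).
\]
By \eqref{pair}, $\epsilon_{i',j'}\ge\epsilon^*$, and the rule is exact.
\end{proof}

\subsection{Numerical Examples}
We return to Example 1 and then evaluate one member of the family \eqref{family}. Decimal values are rounded.

\textbf{Example 1:} Here $t^W=400/49$ and $t^*=1225/144$. The corresponding weight sets are
\begin{align*}
W(t^W)&=(0.3520,\ 0.1232,\ 0.3080,\ 0.1737,\ 0.0431),\\
W(t^*)&=(0.3591,\ 0.1231,\ 0.3032,\ 0.1724,\ 0.0422).
\end{align*}
The two-criterion formula reports the deviation $1.8571$, while its weights have deviation $\Delta(t^W)=1.9729$. The optimum is $1.9167$.

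\textbf{Example 2:} In \eqref{family}, take $a=16$, $p=q=0.1$ and $p'=q'=0.0999$. This gives
\[
A_b=(1,\,1,\,16,\,3.8876,\,4.1124,\,16),\qquad A_w=(16,\,14.3545,\,1.1126,\,3.8876,\,4.1124,\,1)^T.
\]
Then $\epsilon^W=\epsilon_{2,3}=0.10616$ and $\epsilon^*=\epsilon_{4,5}=0.11239$.

Table \ref{tab} compares these examples and those of \cite{rk} with the bound of Theorem \ref{sharp}.
\begin{table}[H]
\centering
\caption{Relative error of the two-criterion formula and its sharp bound\label{tab}}
\begin{tabular}{@{}lccccc@{}}
\toprule
PCS&$a$&$\epsilon^W$&$\epsilon^*$&Error&$\gamma(a)$\\
\midrule
Salo-H\"am\"al\"ainen scale \cite{rk}&$9$&$0.5363$&$0.5422$&$1.10\%$&$6.06\%$\\
Lootsma scale \cite{rk}&$16$&$1.7882$&$1.7999$&$0.65\%$&$6.25\%$\\
Donegan-Dodd-McMaster scale \cite{rk}&$5.8284$&$0.8825$&$0.8975$&$1.70\%$&$5.29\%$\\
Saaty scale, two DMs \cite{rk}&$7$&$0.5458$&$0.5480$&$0.40\%$&$5.69\%$\\
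\midrule
Example 1&$10$&$1.8571$&$1.9167$&$3.21\%$&$6.16\%$\\
Example 2&$16$&$0.10616$&$0.11239$&$5.87\%$&$6.25\%$\\
\bottomrule
\end{tabular}
\end{table}

\section{Application to Consistency Analysis and Group Decisions}
The CR is $\epsilon^*$ divided by a consistency index that does not depend on the pairs. Let $\mathrm{CR}^W$ be the value obtained from $\epsilon^W$ with the same index. For every inconsistent PCS satisfying \eqref{range}, Theorem \ref{sharp} gives
\[
\mathrm{CR}^W\le\mathrm{CR}<1.0628\,\mathrm{CR}^W.
\]
So, if judgments are accepted when the CR is at most $T$, the two formulas can give different verdicts only when $0.94\,T<\mathrm{CR}^W\le T$. This identifies which earlier consistency checks need to be repeated.

The worst cases do not require an unusual scale. They are approached by groups that use the Saaty scale.

\begin{proposition}\label{group}
Fix $a\in\{2,\ldots,9\}$. Consider groups of any size whose members share the best criterion, the worst criterion and the value $a_{bw}=a$, and give comparisons in $\{1,\ldots,a\}$. Aggregate their comparisons by the geometric mean. Over the resulting inconsistent PCSs, the following statements hold.
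\begin{enumerate}
\item The supremum of $\epsilon^*/\epsilon^W$ is $1+\gamma(a)$. For $a=9$, it is $35/33$.
\item Every $k$-screening rule has relative error greater than $\gamma(a)/(4(k+1)^2)$ on some such PCS.
\end{enumerate}
\end{proposition}
\begin{proof}
The aggregated PCS satisfies \eqref{range}, so Theorem \ref{sharp} applies to it. If $h$ of $m$ members give the value $a$ for a comparison and the others give $1$, the aggregate is $a^{h/m}$. Hence any finite collection of pairs in $[1,a]^2$ can be approximated arbitrarily well with a common $m$.

In \eqref{family}, no product equals $a$ and the retained criteria are chosen without ties. So $\epsilon^W$ and $\epsilon^*$ are continuous there, and statement 1 follows.

For statement 2, take the $2K$ pairs in the proof of Theorem \ref{lower} with $\theta=0$. The separation between the two lines of \eqref{dichotomy} consists of finitely many strict inequalities, so it survives a close enough approximation. Given the $K$ approximating pairs of $D_1$, the rule omits one of them, say the $l$th. Taking the approximation of $j_l$ as $D_2$ gives the required PCS.
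\end{proof}

\section{Conclusions and Future Directions}
For comparisons in $[1,a]$, the counterexamples of Ratandhara and Kumar can be strengthened to any relative error below $\gamma(a)$, and no further. The two-criterion formula is thus always a close approximation. However, for real-valued comparisons it cannot be made exact by keeping a bounded number of criteria, or of continuous statistics, from each class separately. With $k$ criteria per class, the best worst-case error has order $\gamma(a)/k^2$. On integer scales, the exactness of one criterion per class ends precisely at $9$.

Two quantitative questions remain open. The constants in Theorem \ref{rate} do not match, and we have not identified the best $1$-screening rule. Also, Theorem \ref{integer} places the growth exponent of $k(N)$ between $1/6$ and $1/2$ without determining it.

\end{document}
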